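\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Price of Incentivizing Federated Learning Agents\\ Under Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), agents with different label distributions disagree about which global model is best, so an agent can gain by withholding a good model. We determine exactly how much accuracy a learner must give up to remove this incentive. Suppose there are $I$ balanced classes, every agent's label distribution is within total variation distance $\delta$ of the reference, and the learner has a validation set. Then the best error ratio of an incentive compatible aggregation mechanism, relative to the best submitted model, is
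\[
1+\min\Big\{\frac{\delta I}{1+\delta I},\ \frac12\Big\},
\]
up to an arbitrarily small additive error. Our mechanisms need no payments, no prior and no assumption on how the models were trained. Their output may abstain, which counts as an error. They have a stronger property than incentive compatibility: no submission, honest or malicious, lowers the expected accuracy of any agent. For $\delta\ge1/I$ the optimal mechanism runs in polynomial time, with a validation set logarithmic in the number of models. The lower bound holds for every mechanism, already with two agents. When training is costly, a simple payment rule gives an accurate global model in every correlated equilibrium.
\end{abstract}

\section{Introduction}

Federated learning (FL) builds a global model from models that agents train on their own data \citep{mcmahan}. The agents usually see the classes in different proportions. \citet{pang} argued that incentive design has to account for this skew. They measured it by a non-iid degree $\delta_k$, related $\delta_k$ to convergence bounds, and proposed payments that reward an agent for reducing it.

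In their game an agent cares about its payment and its cost. Yet agents typically join a federation because they will use its model, and then skew also creates a \textbf{conflict of interest}. A submission that improves overall accuracy may move errors onto the class that its owner sees most often. That owner would rather keep the model back and send a biased one. A fixed budget cannot resolve the conflict if agents value the model highly enough, so the aggregation rule itself has to do it. We therefore ask: \textit{How accurate can the global model be if no agent with non-iid degree at most $\delta$ may ever gain by holding back what it has learned?}

We answer this for every $\delta>0$ and every number of classes $I$.
\begin{itemize}
\item We construct a mechanism whose error is at most $\rho(\delta)=1+\min\{\delta I/(1+\delta I),1/2\}$ times that of the best submitted model, plus any prescribed $\gamma>0$. Under it, additional models never hurt any agent. This property holds exactly, with a finite validation set (Theorem~\ref{thm:upper}). The main ingredient is a rule for sharing accuracy among classes that is convex from every agent's point of view (Theorem~\ref{thm:local}).
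\item We prove that no incentive compatible mechanism has a smaller ratio, whatever the size of its validation set, even if it knows the agents' label distributions (Theorem~\ref{thm:lower}).
\item We add costly effort in a two-stage game. In every correlated equilibrium, the global model competes with every model that any agent could have trained, up to a term proportional to its cost (Theorem~\ref{thm:game}).
\end{itemize}

\section{Related Work}

\textbf{Incentives under heterogeneity} Besides \citet{pang}, payments have been used to elicit gradients \citep{chakarov}, local distributions \citep{procaccia} and predictions \citep{witt} from heterogeneous agents. Without money, \citet{blum} study equilibria in sample sizes and \citet{clinton} study collaborative mean estimation. \citet{karimireddy} create incentives by deliberately degrading models, a tool that we also use. We treat arbitrary classifiers and a single deployed model. We know of no earlier bound on the optimal error ratio in this setting.

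\textbf{Strategyproof learning} \citet{dekel} and \citet{meir} measure the cost of incentives by an approximation ratio, as we do. Their agents disagree about labels and may misreport them, and the learner has no data of its own. Our agents agree about each class but weight the classes differently. What they control is which models the learner gets to see.

\textbf{Monotone improvement} \citet{pestov} and \citet{bousquet} construct learners whose expected error on one distribution never increases with the sample size. From the latter we borrow the idea of absorbing rare estimation failures in a small, shrinking handicap. The closest work on aggregation is by \citet{globus}, who merge submitted models while approximately preserving accuracy on groups defined by \emph{features}. The Bayes classifier is optimal for all such groups at once, so no trade-off arises. Groups defined by \emph{labels} do conflict, and $\rho(\delta)$ measures by how much. The requirement that more options hurt nobody goes back to bargaining theory \citep{kalai}.

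\section{Problem Formulation}

\subsection{Preliminaries}

\textbf{Label skew} There are $I\ge2$ classes, with unknown and arbitrary class-conditional distributions $P_1,\dots,P_I$ on a feature space $\mathcal X$. The reference label distribution is uniform. Agent $k\in[N]$ has label distribution $p^{(k)}$ and, following \citet{pang}, non-iid degree
\[
\delta_k=\frac12\sum_{i=1}^I\Big|p^{(k)}_i-\frac1I\Big|.
\]
Fix $\delta>0$ and call a label distribution \emph{admissible} if its non-iid degree is at most $\delta$. All agents are admissible. Throughout,
\[
\theta=\min\{\delta I,1\},\qquad \lambda=\frac{\theta}{1+\theta},\qquad \rho(\delta)=1+\lambda .
\]
An agent that lacks even one class has $\delta_k\ge1/I$, in which case $\theta=1$.

\textbf{Models and classifiers} A \emph{model} is any measurable map $h:\mathcal X\to[I]$. The deployed \emph{classifier} $g$ may also randomize and abstain, and abstaining counts as an error. Its recall on class $i$, its accuracy under label distribution $p$, and its reference error are
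\[
\rec_i(g)=\Pr_{x\sim P_i}[g(x)=i],\qquad \acc_p(g)=\sum_ip_i\,\rec_i(g),\qquad \err(g)=1-\frac1I\sum_i\rec_i(g).
\]

\subsection{Game-theoretic Formulation}

We use the one-shot setting with a validation set that \citet{pang} use to compare peers.
\begin{itemize}
\item \emph{Learner}: holds a private validation set with finitely many independent points from each $P_i$. It commits to a \emph{mechanism}, which maps this set and the agents' submissions to a classifier $g$.
\item \emph{Agent}: holds a finite set of models and submits any subset of it, seeking to maximize $\E\,\acc_{p^{(k)}}(g)$. The models may come from honest training, from deleting or fabricating data, or from any other process independent of the validation set.
\end{itemize}
The \emph{pool} $H$ is the set of all submitted models, and $K$ bounds the total number of models held. Expectations are over the validation set and the mechanism's randomness. Each property below must hold for all $P_1,\dots,P_I$ and all holdings.

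\begin{definition}
(Incentive compatibility). A mechanism is $\gamma$-IC if, whatever the others submit, no agent can raise its expected accuracy by more than $\gamma$ by withholding models. It is IC if it is $0$-IC.
\end{definition}

\begin{definition}
(Harmlessness). A mechanism is harmless if adding models to the submissions never decreases $\E\,\acc_p(g)$ for any admissible $p$.
\end{definition}

A harmless mechanism is IC, and no member of a coalition gains from joint withholding. Sending a manipulated model in place of an honest one is weakly dominated by sending both, and the manipulated model then hurts nobody.

\begin{definition}
(Accuracy). A mechanism is $(\rho,\gamma)$-accurate if $\E\,\err(g)\le\rho\min_{h\in H}\err(h)+\gamma$ for every nonempty pool $H$.
\end{definition}

\textbf{Problem} (\textit{The price of label skew}). Find the smallest $\rho$ such that, for every $K$ and every $\gamma\in(0,1)$, some IC mechanism is $(\rho,\gamma)$-accurate.

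\section{Preparation: Sharing Accuracy Among Classes}

We first show why the obvious mechanism fails, and then develop replacements for $\theta<1$ and $\theta=1$. Proofs are in Appendix~\ref{app}.

\begin{example}\label{ex:naive}
Suppose the learner deploys the submitted model with the smallest reference error. The pool has a model that errs only on a fraction $x$ of class 2. An agent with label distribution $(1+\theta,1-\theta,1,\dots,1)/I$ holds a model that errs only on a fraction $x'<x$ of class 1. It withholds this model whenever $(1+\theta)x'>(1-\theta)x$. The learner can thus lose a factor arbitrarily close to $(1+\theta)/(1-\theta)$, which is unbounded when $\theta=1$.
\end{example}

\subsection{A Convex Sharing Rule for Bounded Skew}

The joint predictions of the pool partition $\mathcal X$ into cells, and a new model splits the cells further. Consider a cell with class proportions $f=(f_1,\dots,f_I)$. Predicting class $i$ there with probability $a_i(f)/f_i$ gives that class a share $a_i(f)$ of correct predictions. If $\sum_ip_ia_i(f)$ is convex in $f$, then no split can hurt an agent with label distribution $p$.

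Let $\theta\in(0,1)$ and $\beta=(1+\theta)/(2\theta)>1$. Give a class with proportion $x$ the score
\begin{equation}\label{eq:psi}
\psi(x)=\begin{cases}\dfrac{x^2}{(1+\theta)\,(\theta+(1-2\theta)x)},&0\le x\le\frac12,\\[2ex] x-\lambda(1-x),&\frac12\le x\le1.\end{cases}
\end{equation}
Let $q_1,\dots,q_I$ be independent Pareto variables with mean one, $\Pr[q_i>t]=((1-1/\beta)/t)^\beta$ for $t\ge1-1/\beta$. The class with the largest perturbed score receives that score:
\begin{equation}\label{eq:a}
a_i(f)=\E\Big[q_i\psi(f_i)\,\one\big\{q_i\psi(f_i)=\max_jq_j\psi(f_j)\big\}\Big].
\end{equation}
On a logarithmic scale, the winner is chosen by the permute-and-flip rule from differential privacy \citep{mckenna,ding}. Here we need properties of the winner's \emph{value}, and these depend on the shape of $\psi$.

\begin{theorem}\label{thm:local}
(Convex sharing rule). Let $\theta\in(0,1)$. On the probability simplex, the rule \eqref{eq:a} is
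\begin{enumerate}
\item[(i)] accurate: $\sum_ia_i(f)\ge f_j-\lambda(1-f_j)$ for every $j$;
\item[(ii)] feasible: $a_i(f)=0$ if $f_i=0$, and $\sum_{i:f_i>0}a_i(f)/f_i\le1$;
\item[(iii)] convex: $f\mapsto\sum_ip_ia_i(f)$ is convex for every admissible $p$.
\end{enumerate}
\end{theorem}

\subsection{One-versus-rest Scores for Unrestricted Skew}

When $\theta=1$ we protect every class separately, and we do not need to estimate the joint predictions. Charge a model half a unit for each false positive:
\begin{equation}\label{eq:score}
s_i(h)=P_i(h=i)-\frac12\sum_{j\ne i}P_j(h=i),\qquad\text{so that}\qquad\frac1I\sum_is_i(h)=1-\frac32\,\err(h).
\end{equation}
We will promise each class the best score that any submitted model attains for it. The next lemma is the reason why all these promises can be kept together, even when they come from different models.

\begin{lemma}\label{lem:lottery}
Let $\Lambda\subseteq[I]$, and for each $i\in\Lambda$ fix a model $h_i$ and a weight $w_i>0$. On input $x$, let $J=\{i\in\Lambda:h_i(x)=i\}$, and let $g_w$ predict $i\in J$ with probability
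\[
\Big(\frac32-\frac{\sum_{j\in J}w_j}{2w_i}\Big)_+
\]
and abstain otherwise. These probabilities sum to at most one, and $\sum_{i\in\Lambda}w_i\,\rec_i(g_w)\ge\sum_{i\in\Lambda}w_is_i(h_i)$.
\end{lemma}

\section{Equilibrium Characterization}

\subsection{Mechanism Design}

\textbf{Promising recalls} Fix $K$ and $\gamma\in(0,1)$, and let $\zeta=\gamma/(8KI)$. A \emph{plan with margin $\varepsilon>0$} computes, from the pool and part of the validation set, a base classifier $g_0$ and promised recalls $\tau(H)\in[0,1]^I$. With $\bar\tau=\frac1I\sum_i\tau_i$, it must satisfy the following for pools of size at most $K$.
\begin{enumerate}
\item[(P1)] For every realization of the data and every admissible $p$, $\sum_ip_i\tau_i(H)$ is non-decreasing in $H$.
\item[(P2)] $\E\,\bar\tau(H)\ge1-\rho(\delta)\,\err(h)-\gamma/2$ for every $h\in H$.
\item[(P3)] With probability at least $1-\zeta$, every class has $\tau_i=0$ or $\rec_i(g_0)\ge\tau_i+\varepsilon$.
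\end{enumerate}

\textbf{Delivering recalls} The learner must avoid exceeding its promises, because a later submission could take the surplus away. It therefore runs $g_0$ on $m$ fresh points of class $i$. If $S_{i,t}$ counts the correct predictions among the first $t$ of them, it sets
\[
\nu_i=\frac1m\sum_{t=1}^m\min\big\{1,\,(m\tau_i-S_{i,t-1})_+\big\}.
\]
The deployed classifier $g$ acts as follows. With probability $1-\gamma/4$, it runs $g_0$ and keeps a prediction $i$ with probability $\nu_i$. With probability $\gamma|H|/(4K)$, it guesses a uniformly random class. In all remaining cases it abstains.

\begin{lemma}\label{lem:deliver}
For any plan with margin $\varepsilon$ and any $m\ge\ln(1/\zeta)/(2\varepsilon^2)$, this mechanism is harmless and satisfies $\E\,\err(g)\le1-\E\,\bar\tau(H)+\gamma/2$.
\end{lemma}

Theorem~\ref{thm:local} and Lemma~\ref{lem:lottery} each supply a plan. This gives the first half of our main result.

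\begin{theorem}\label{thm:upper}
(Achievability). For every $I\ge2$, $\delta>0$, $K$ and $\gamma\in(0,1)$, there is a harmless mechanism that is $(\rho(\delta),\gamma)$-accurate.
\begin{enumerate}
\item[(a)] If $\delta\ge1/I$, it uses $O(\gamma^{-2}\log(KI/\gamma))$ validation points per class. Its running time and number of model evaluations are polynomial in $K$, $I$ and $1/\gamma$.
\item[(b)] If $\delta<1/I$, it uses $O(I^2\gamma^{-2}(I^K+\log(1/\gamma)))$ validation points per class.
\end{enumerate}
\end{theorem}

The second half shows that the ratio cannot be improved, even under a much weaker incentive requirement.

\begin{theorem}\label{thm:lower}
(Optimality). Let $I\ge2$, $\delta>0$, $\mathcal X=\mathbb N$ and $\rho<\rho(\delta)$. There is $\gamma>0$ such that no mechanism, with a validation set of any finite size, is both $\gamma$-IC and $(\rho,\gamma)$-accurate. This holds with two agents who hold one model each and whose label distributions are known to the learner.
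\end{theorem}

The price of label skew is therefore exactly
\[
\boxed{\ \rho(\delta)=1+\min\Big\{\frac{\delta I}{1+\delta I},\ \frac12\Big\}\ }
\]
and harmlessness costs no more than incentive compatibility.

\begin{remark}
(Bounded payments). Suppose agents value accuracy at $V$ per unit and payments lie in $[0,Q]$. If submitting everything is optimal with the payments, then the aggregation rule alone is $(Q/V)$-IC. By Theorem~\ref{thm:lower}, no fixed budget improves the ratio for all $V$.
\end{remark}

\begin{remark}
(Models have to be combined). Under unrestricted skew, an IC mechanism that only draws one submitted model, and possibly abstains, has ratio at least $(I+1)/2$. To see this, let agent $j\in[I]$ care only about class $j$ and hold a model $h_j$ that errs only on a fraction $x$ of that class. On the pool $\{h_i,h_j\}$, the miss rates of classes $i$ and $j$ sum to at least $x$. By IC, so do the miss rate of $i$ on $\{h_j\}$ and that of $j$ on $\{h_i\}$. Summed over the $I$ singleton pools, the miss rates are thus at least $Ix+\binom I2x$, against $Ix$ for the models themselves.
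\end{remark}

\subsection{Two-stage Game}

We now make effort costly. Agent $k$ has a finite set $\mathcal E_k$ of possible training runs. A run may involve collecting minority-class data, deleting majority-class data, or anything else. Run $e$ produces a random model $h_e$. The models have an arbitrary joint law, independent of the validation set and of the agents' choices. Adding $e$ to any set of runs raises the agent's cost by at most $\mathrm{Cost}_k(e)$. Let $K=\sum_k|\mathcal E_k|$.

In Stage I, the learner announces the mechanism of Theorem~\ref{thm:upper}, a coefficient $Q>0$, and the payments
\[
\mathrm{Payment}_k=Q\,\big(\bar\tau(H)-\bar\tau(H_{-k})\big),
\]
where $H_{-k}$ is the pool submitted by the peers of agent $k$. In Stage II, each agent chooses a set of runs and submits the resulting models. Its utility is $V_k\,\acc_{p^{(k)}}(g)$ plus its payment minus its cost, for some $V_k\ge0$. The learner knows none of $V_k$, $p^{(k)}$ and $\mathrm{Cost}_k$. Stage II is a finite game, so it has a mixed Nash equilibrium.

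\begin{theorem}\label{thm:game}
(Quality of all equilibria). In every correlated equilibrium of Stage II, and so in every Nash equilibrium,
\[
\E\,\err(g)\le\min_{k\in[N],\ e\in\mathcal E_k}\Big\{\rho(\delta)\,\E\,\err(h_e)+\frac{\mathrm{Cost}_k(e)}{Q}\Big\}+\gamma .
\]
Each payment lies in $[0,Q]$. If $\delta\ge1/I$, the payments sum to at most $Q$.
\end{theorem}

One agent that is able to train a good model is thus enough, however much its own interests differ from the learner's.

\section{Numerical Illustration}

Our results are theoretical and we report no experiments. The table evaluates the formulas for $I=10$ classes. The loss from deploying the best submitted model becomes unbounded once an agent can lack a class. At exactly that point, the optimal ratio stops growing.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Non-iid degree $\delta$&0.01&0.025&0.05&0.09&$\ge0.1$\\
\midrule
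Factor lost in Example~\ref{ex:naive}&1.22&1.67&3&19&$\infty$\\
Optimal ratio $\rho(\delta)$&1.09&1.20&1.33&1.47&1.50\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The non-iid degree determines exactly how much accuracy incentive compatibility costs in one-shot federated classification. The cost depends only on the product $\delta I$ and never exceeds a factor $3/2$ in error. At the same cost, every agent can be protected against every submission. Our analysis assumes a balanced reference distribution and lets the classifier abstain. For $\delta<1/I$, our optimal mechanism needs a validation set exponential in the number of models, and we do not know whether a polynomial one suffices.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Notation}

For $\theta\in(0,1)$, put $\omega=(1+\theta)/2$ and $\kappa=(1+\theta)/(1-\theta)$. Then
\[
\beta\theta=\omega,\qquad(\beta-1)\theta=1-\omega,\qquad2\beta-1=1/\theta,\qquad\beta/(\beta-1)=\kappa .
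\]

\textbf{The score} On $[0,\frac12]$ let $n(x)=\theta+(1-2\theta)x$, which lies between $\theta$ and $\frac12$. There
\[
(1+\theta)\psi'=\frac{x(n+\theta)}{n^2},\qquad(1+\theta)\psi''=\frac{2\theta^2}{n^3}.
\]
The two branches of \eqref{eq:psi} have the same value and slope at $\frac12$. So $\psi$ is continuously differentiable, strictly increasing and convex, with $\psi(0)=0$. In particular it is superadditive. Its relative curvature $c=\psi\psi''/(\psi')^2$ vanishes on $(\frac12,1)$, and on $(0,\frac12)$
\begin{equation}\label{eq:curv}
c(x)=\frac{2\theta^2}{(n(x)+\theta)^2}\ge c_*:=\min\{\tfrac12,\,2\theta^2\}.
\end{equation}

\textbf{The perturbed maximum} For nonzero $b\in[0,\infty)^I$, let $M=\max_jb_j$ and $x_j(t)=(b_j/t)^\beta$. For nonempty $J\subseteq[I]$, define
\[
G_J(t)=\prod_{j\in J}x_j(t)\prod_{j\notin J}(1-x_j(t)),\qquad W_J=\int_M^\infty G_J(t)\,dt,\qquad B_J=M\,G_J(M).
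\]
We write $W_{ij}$ for $W_{\{i,j\}}$, and similarly for other sets. Both $W_J$ and $B_J$ are non-negative, continuous and homogeneous of degree one in $b$. Also, $B_J=0$ unless $J$ contains every index attaining $M$.

The variable $q_jb_j/(1-1/\beta)$ is at least $b_j$ and exceeds $t>b_j$ with probability $x_j(t)$. Integrating against its density $\beta x_j(t)/t$ gives
\begin{equation}\label{eq:alpha}
\alpha_i(b):=\E\big[q_ib_i\one\{q_ib_i=\max_jq_jb_j\}\big]=(\beta-1)W_i .
\end{equation}
Thus $a_i(f)=\alpha_i(b)$ at $b_j=\psi(f_j)$, and $a$ is continuous on the simplex.

\subsection{Proof of Theorem \ref{thm:local}}

\textbf{Part (i).} Ties for the maximum have probability zero, so $\sum_ia_i(f)=\E\max_iq_i\psi(f_i)\ge\psi(f_j)$. By convexity, $\psi$ lies above its linear branch on all of $[0,1]$.

\medskip\noindent\textbf{Part (ii).} A class with $f_i=0$ has score zero and receives nothing, so discard such classes. If one class remains, the sum equals one. Otherwise let $o$ maximize $f_i$, and write $b_i=\psi(f_i)$, $y(x)=\psi(x)/x$ and $y_i=y(f_i)$. If $w$ denotes the winner, then $\sum_ia_i/f_i=\E[q_wy_w]$.

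For $j\ne o$, let $\mathcal A_j$ be the event $q_jb_j>q_ob_o$. On this event $q_jy_j\ge q_oy_o$, because $f_j\le f_o$. Hence, almost surely,
\[
q_wy_w\le q_oy_o+\sum_{j\ne o}(q_jy_j-q_oy_o)\one_{\mathcal A_j}.
\]
With $z_j=(b_j/b_o)^\beta$, the integration used for \eqref{eq:alpha} gives
\begin{align*}
\E[q_jb_j\one_{\mathcal A_j}]&=(\beta-1)\int_{b_o}^\infty x_j(1-x_o)\,dt=\omega z_jb_o,\\
\E[q_ob_o\one_{\mathcal A_j}]&=(\beta-1)\int_{b_o}^\infty x_jx_o\,dt=(1-\omega)z_jb_o .
\end{align*}
So the $j$-th summand has mean $\theta y_oz_j\big(1+\beta(f_o/f_j-1)\big)$. By Bernoulli's inequality this is at most $\theta y_oz_j(f_o/f_j)^\beta=\theta y_o(y_j/y_o)^\beta$. Therefore
\begin{equation}\label{eq:union}
\sum_i\frac{a_i}{f_i}\le y_o+\theta y_o^{1-\beta}\sum_{j\ne o}y_j^\beta .
\end{equation}
On $(0,\frac12)$ we have $\beta xy'(x)/y(x)=\omega/n(x)\ge1$. So $y(x)^\beta/x$ is non-decreasing on $(0,\frac12]$.

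\emph{Case 1: $f_o\le\frac12$.} Then $y_j^\beta\le y_o^\beta f_j/f_o$, and the right side of \eqref{eq:union} is at most
\[
y_o\Big(1+\theta\,\frac{1-f_o}{f_o}\Big)=\frac{\theta+(1-\theta)f_o}{(1+\theta)n(f_o)}\le1 .
\]
The last step holds because the denominator exceeds the numerator by $\theta^2(1-2f_o)$.

\emph{Case 2: $f_o>\frac12$.} Then $\sum_{j\ne o}y_j^\beta\le y(1-f_o)^\beta$. Let $u=f_o/(1-f_o)>1$, so that
\[
y_o=1-\frac\lambda u=\frac{1+\theta-\theta/u}{1+\theta},\qquad y(1-f_o)=\frac1{(1+\theta)(1-\theta+\theta u)} .
\]
The right side of \eqref{eq:union} is then at most $1-\lambda/u+(\lambda/u)e^{-\Phi(u)}$, where
\[
\Phi(u)=\beta\ln(1-\theta+\theta u)+(\beta-1)\ln(1+\theta-\theta/u)-\ln u .
\]
We have $\Phi(1)=0$, and for $u\ge1$,
\[
u\Phi'(u)=\frac{1-\theta^2}{2}\,(u-1)\Big[\frac1{1+\theta(u-1)}-\frac1{1+(1+\theta)(u-1)}\Big]\ge0 .
\]
So $\Phi(u)\ge0$, which proves (ii).

\medskip\noindent\textbf{Part (iii).} For admissible $p$, the vector $Ip-(1,\dots,1)$ has sum zero and $\ell_1$-norm at most $2\theta$. Hence $Ip$ is a convex combination of permutations of
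\[
r=(1+\theta,\,1-\theta,\,1,\dots,1).
\]
By symmetry it suffices to treat this $r$. Let $U(b)=\sum_ir_i\alpha_i(b)/(\beta(\beta-1))$. We must show that $f\mapsto U(\psi(f_1),\dots,\psi(f_I))$ is convex. We do so by splitting its second derivative into quadratic forms in at most three variables.

\emph{Step 1: derivatives in $b$.} Suppose $b$ has distinct positive entries, and let $o$ index the largest. Write $D_i=b_i\,\partial/\partial b_i$. These operators commute. Differentiating the integral, including its lower limit, gives for any $\xi\in\mathbb R^I$
\begin{equation}\label{eq:D}
\sum_l\xi_lD_lW_J=\beta\Big(\sum_{l\in J}\xi_l\Big)W_J-\beta\sum_{l\notin J}\xi_lW_{J\cup\{l\}}-\xi_oB_J .
\end{equation}
For $\xi=(1,\dots,1)$ the left side is $W_J$, by Euler's identity. For $|J|=1$ and $|J|=2$ this yields
\begin{equation}\label{eq:euler}
W_i=\kappa\sum_{j\ne i}W_{ij}+\frac{B_i}{\beta-1},\qquad W_{ij}=\omega\sum_{l\ne i,j}W_{ijl}+\theta B_{ij}.
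\end{equation}
Let $A(b)=\E\max_jq_jb_j$. By dominated convergence, $\alpha_i=D_iA$. By \eqref{eq:alpha} and \eqref{eq:D}, $D_iD_jA=-\beta(\beta-1)W_{ij}$ for $i\ne j$. Consequently $D_iU=\beta^{-1}\sum_lr_lD_lW_i$, and $L_{ij}:=-D_iD_jU=\sum_lr_lD_lW_{ij}$. Substituting \eqref{eq:euler} into \eqref{eq:D}, and using $r_oB_i=r_iB_i$, we get
\begin{align}
D_iU&=\sum_{j\ne i}(\kappa r_i-r_j)W_{ij}+\frac{r_iB_i}{\beta(\beta-1)},\label{eq:first}\\
L_{ij}&=\sum_{l\ne i,j}\beta W_{ijl}\big(\omega(r_i+r_j)-r_l\big)+B_{ij}\big(\omega(r_i+r_j)-r_o\big).\label{eq:second}
\end{align}
All coefficients in \eqref{eq:first} are non-negative, since $\kappa r_i\ge1+\theta\ge r_j$. So \eqref{eq:euler} gives
\begin{equation}\label{eq:firstlow}
D_iU\ge\sum_{\{j,l\}\subseteq[I]\setminus\{i\}}\omega W_{ijl}\,(2\kappa r_i-r_j-r_l),
\end{equation}
where the sum is over two-element sets.

\emph{Step 2: derivatives along a segment.} Take a segment $f(s)$ in the open simplex on which, except at finitely many points, the coordinates are distinct and differ from $\frac12$. Such segments are dense and $a$ is continuous, so it suffices to prove convexity on them. Let $b_i=\psi(f_i(s))$, $F(s)=U(b)$, $v_i=b_i'(s)/b_i(s)$ and $c_i=c(f_i)$. By \eqref{eq:first}, $F'=\sum_iv_iD_iU$ extends continuously across the exceptional points. It is therefore enough to show that $F''\ge0$ at all other points.

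Since $U$ is homogeneous of degree one, the matrix $(b_ib_j\,\partial_i\partial_jU)$ has zero row sums. Its off-diagonal entries are $-L_{ij}$. The chain rule thus gives
\[
F''=\sum_{i<j}L_{ij}(v_i-v_j)^2+\sum_ic_i\,(D_iU)\,v_i^2 .
\]
By \eqref{eq:second} and \eqref{eq:firstlow},
\begin{equation}\label{eq:split}
F''\ge\sum_{j\ne o}B_{oj}\big(\omega r_j-(1-\omega)r_o\big)(v_o-v_j)^2+\sum_{|J|=3}\omega W_J\,\Gamma_J,
\end{equation}
where, writing $\{i,j\}=J\setminus\{l\}$,
\[
\Gamma_J=\sum_{l\in J}\Big[\frac{\omega(r_i+r_j)-r_l}{\theta}\,(v_i-v_j)^2+c_l\,(2\kappa r_l-r_i-r_j)\,v_l^2\Big].
\]
Each term of the first sum in \eqref{eq:split} is non-negative, as $\omega(1-\theta)=(1-\omega)(1+\theta)$. The \emph{curvature terms} $c_l(2\kappa r_l-r_i-r_j)v_l^2$ are non-negative as well. If $J$ contains neither 1 nor 2, only 1, or only 2, then the coefficients of the three squared differences are, respectively,
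\[
(1,1,1),\qquad\Big(\frac{3+\theta}2,\frac{3+\theta}2,0\Big),\qquad\Big(\frac{1-\theta}2,\frac{1-\theta}2,2\Big).
\]
So $\Gamma_J\ge0$ for all these triples.

\emph{Step 3: the triples $\{1,2,l\}$.} For such a triple, the squared differences contribute
\begin{equation}\label{eq:bad}
(v_1-v_2)^2+\frac{5+\theta}2\,(v_1-v_l)^2-\frac{1+\theta}2\,(v_2-v_l)^2 .
\end{equation}
For $w_1,w_2>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
w_1X^2+w_2Y^2\ge\frac{w_1w_2}{w_1+w_2}\,(X-Y)^2 .
\end{equation}
Hence $w_1X^2+w_2Y^2+w_3(X-Y)^2\ge0$ whenever $w_1w_2+w_1w_3+w_2w_3\ge0$. For \eqref{eq:bad}, this last expression equals $(3-6\theta-\theta^2)/4$. Suppose we add non-negative amounts, with total $\eta$, to the coefficients of $(v_1-v_2)^2$ and $(v_2-v_l)^2$. Then the expression rises by at least $2\eta$. It therefore suffices to find, for each $l\ge3$, extra weight
\[
\eta\ge\eta_*:=(\theta^2+6\theta-3)/8 .
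\]

\emph{Case 1: $f_2<\frac12$.} We use the curvature terms of $\Gamma_{\{1,2,l\}}$. Their coefficients are $c_2\theta$ for $v_2^2$, $c_l(2\kappa-2)$ for $v_l^2$, and at least $c_1(2\kappa-2)$ for $v_1^2$, where $2\kappa-2=4\theta/(1-\theta)$. Some $j\in\{1,l\}$ has $f_j<\frac12$. By \eqref{eq:curv} and \eqref{eq:cs}, the curvature terms sum to at least $\eta\,(v_2-v_j)^2$ with $\eta=4c_*\theta/(5-\theta)$.

If $\theta\le\frac25$, then $\eta_*<0$. If $\frac25\le\theta\le\frac12$, then $\eta\ge\frac85\theta^3>\frac1{10}>\frac1{32}\ge\eta_*$. If $\theta\ge\frac12$, then $c_*=\frac12$ and
\[
8(\eta-\eta_*)=\frac{(1-\theta)(3-\theta)(5+\theta)}{5-\theta}\ge0 .
\]

\emph{Case 2: $f_2>\frac12$.} Now $o=2$, and we use the first sum in \eqref{eq:split}. For $j\ne2$, its coefficient satisfies $\omega r_j-(1-\omega)r_2\ge(3\theta-\theta^2)/2\ge\theta$. Let $z_j=(b_j/M)^\beta$. By superadditivity of $\psi$,
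\[
\sum_{j\ne2}z_j\le\sum_{j\ne2}\frac{b_j}{M}\le\frac{\psi(1-f_2)}{\psi(f_2)}\le1 .
\]
Hence $\prod_{j\in S}(1-z_j)\ge1-\sum_{j\in S}z_j\ge z_1$ for every $S\subseteq\{3,\dots,I\}$. It follows that
\[
B_{12}\ge Mz_1^2,\qquad B_{2l}\ge Mz_l(1-z_1)z_1,\qquad\omega W_{12l}\le\frac{\theta\beta Mz_1z_l}{3\beta-1}\le\frac{\theta Mz_1z_l}{2}.
\]
Assign to the triple $\{1,2,l\}$ the whole term containing $B_{2l}$ and a fraction $z_l$ of the term containing $B_{12}$. These fractions sum to at most one. The triple receives total weight at least $\theta(B_{2l}+z_lB_{12})\ge\theta Mz_1z_l\ge2\,\omega W_{12l}$. This corresponds to $\eta\ge2>\eta_*$.

In both cases $F''\ge0$, which proves (iii). \qed

\subsection{Proof of Lemma \ref{lem:lottery}}

Write $w(J)=\sum_{j\in J}w_j$. Class $i$ has positive probability only if $w_i>w(J)/3$, so at most two classes do. Each probability is at most one. If two are positive, their sum is $3-\frac12w(J)(1/w_i+1/w_j)\le3-2=1$.

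Set $w_y=0$ for $y\notin\Lambda$. For every input $x$ and every $y\in[I]$,
\[
w_y\Pr[g_w(x)=y]\ge w_y\one\{y\in J\}-\frac12\sum_{j\in J\setminus\{y\}}w_j .
\]
For $y\in J$ this follows by dropping the positive part, and for $y\notin J$ the right side is non-positive. Integrate over $x\sim P_y$ and sum over $y$. The right side becomes $\sum_{i\in\Lambda}w_is_i(h_i)$. \qed

\subsection{Proof of Lemma \ref{lem:deliver}}

Fix $i$ and condition on $(g_0,\tau)$. The increments $Z_t=S_{i,t}-S_{i,t-1}$ are independent Bernoulli variables with mean $\rec_i(g_0)$, and
\[
Z_t\min\{1,(m\tau_i-S_{i,t-1})_+\}=\min\{m\tau_i,S_{i,t}\}-\min\{m\tau_i,S_{i,t-1}\}.
\]
Summing over $t$ and taking expectations gives $\rec_i(g_0)\,\E\nu_i=\E\min\{\tau_i,S_{i,m}/m\}$. Removing the conditioning, we obtain
\[
\E\,\rec_i(g)=\Big(1-\frac\gamma4\Big)\big(\E\,\tau_i(H)-d_i(H)\big)+2\zeta|H|,\qquad d_i(H):=\E\,(\tau_i-S_{i,m}/m)_+ .
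\]
By (P3) and Hoeffding's inequality, $0\le d_i(H)\le\zeta+e^{-2m\varepsilon^2}\le2\zeta$.

Average this identity with admissible weights $p$, and replace $H$ by a strictly larger pool. The term in $\tau$ does not decrease, by (P1). The term in $d$ loses at most $2\zeta$, and the last term gains at least $2\zeta$. So the mechanism is harmless. Averaging with uniform weights gives $1-\E\,\err(g)\ge\E\,\bar\tau(H)-\gamma/4-2\zeta\ge\E\,\bar\tau(H)-\gamma/2$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma~\ref{lem:deliver} and (P2), it suffices to construct plans. Split the validation set into three folds, each with $m$ points per class, and reserve the third for Lemma~\ref{lem:deliver}. Let $\hat P_i$ be the empirical distributions of the first fold.

\medskip\noindent\textbf{Part (a).} Let $\varepsilon=\gamma/8$. Define $\hat s_i$ by \eqref{eq:score} with $\hat P$ in place of $P$. Choose $h_i\in H$ maximizing $\hat s_i$, and promise
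\[
\tau_i(H)=\big(\hat s_i(h_i)-4\varepsilon\big)_+,\qquad\tau_i(\emptyset)=0 .
\]
Every coordinate is non-decreasing in $H$, which gives (P1). For $h\in H$ we have $\E\,\tau_i\ge s_i(h)-4\varepsilon$, so \eqref{eq:score} gives (P2).

For (P3), fix $i$ and $h$, and let $\phi=\sum_{j\ne i}P_j(h=i)$, with empirical version $\hat\phi$. The variable $m\hat\phi$ is a sum of independent Bernoulli variables. By the multiplicative Chernoff bound, $\hat\phi\ge\min\{\phi,2\}-\varepsilon$ except with probability $e^{-m\varepsilon^2/4}$. By Hoeffding's inequality, $\hat P_i(h=i)\le P_i(h=i)+\varepsilon/2$ except with probability $e^{-m\varepsilon^2/2}$. Together these give $\hat s_i(h)\le(s_i(h))_++\varepsilon$. So, except with probability $2KIe^{-m\varepsilon^2/4}$,
\begin{equation}\label{eq:margin}
s_i(h_i)\ge\tau_i+3\varepsilon\qquad\text{for all }i\in\Lambda:=\{i:\tau_i>0\}.
\end{equation}

If $\Lambda$ is empty, let $g_0$ always abstain. Otherwise we run exponential weights over $\Lambda$ on the second fold. For any loss vectors $\ell_t\in[-1,1]^\Lambda$, this algorithm chooses positive probability vectors $w_t$, depending only on earlier losses, such that
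\[
\frac1m\sum_{t=1}^m\langle w_t,\ell_t\rangle\le\min_{i\in\Lambda}\frac1m\sum_{t=1}^m\ell_{t,i}+\sqrt{\frac{2\ln I}{m}}
\]
\citep[Theorem 2.2]{cbl}. We use $\ell_{t,i}=\Pr[g_{w_t}(x_{t,i})=i]-\tau_i$, where $x_{t,i}$ is the $t$-th point of class $i$ and $g_w$ is as in Lemma~\ref{lem:lottery}. Let $g_0$ be the uniform mixture of $g_{w_1},\dots,g_{w_m}$.

Given the past, $\ell_{t,i}$ has mean $\rec_i(g_{w_t})-\tau_i$. Under \eqref{eq:margin}, Lemma~\ref{lem:lottery} shows that $\langle w_t,\ell_t\rangle$ has conditional mean at least $3\varepsilon$. By the Azuma--Hoeffding inequality, except with probability $2(I+1)e^{-m\varepsilon^2/8}$, each time average in the display is within $\varepsilon/2$ of the average of its conditional means. Then, for all $i\in\Lambda$,
\[
\rec_i(g_0)-\tau_i\ge3\varepsilon-\varepsilon-\sqrt{2\ln I/m}.
\]
For a suitable $m=O(\gamma^{-2}\log(KI/\gamma))$, the right side is at least $\varepsilon$, the failure probabilities sum to at most $\zeta$, and Lemma~\ref{lem:deliver} applies. Every step takes polynomial time.

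\medskip\noindent\textbf{Part (b).} Extend $a$ homogeneously to $[0,\infty)^I$ by $a(tf)=t\,a(f)$ for $t\ge0$. By Theorem~\ref{thm:local}(iii), $\sum_ip_ia_i$ is then subadditive for every admissible $p$. The \emph{cells} of $H$ are the level sets of $x\mapsto(h(x))_{h\in H}$, and there are at most $I^K$ of them. For a cell $C$, let $\hat f(C)=(\hat P_1(C),\dots,\hat P_I(C))$. Define
\[
T(H)=\sum_Ca(\hat f(C)),\qquad\tau(H)=(1-\gamma/2)\,T(H).
\]
Let $g_1$ predict $i$ on $C$ with probability $a_i(\hat f(C))/\hat P_i(C)$, with $0/0=0$, and abstain otherwise. This is a valid classifier by Theorem~\ref{thm:local}(ii). Its empirical recalls are $T_i(H)$, so $T(H)\in[0,1]^I$. Let $g_0$ follow $g_1$ with probability $1-\gamma/2$ and guess uniformly otherwise.

A larger pool refines the cells, so subadditivity gives (P1). Each $h\in H$ is constant on every cell. Apply Theorem~\ref{thm:local}(i) with $j=h(C)$ and sum over cells to get
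\[
\frac1I\sum_iT_i(H)\ge\frac{1+\lambda}I\sum_i\hat P_i(h=i)-\lambda .
\]
The right side has mean $1-(1+\lambda)\err(h)$, which gives (P2).

For (P3), let $\varepsilon=\gamma/(4I)$ and $\Delta_i=\sum_C|\hat P_i(C)-P_i(C)|$. Then $\rec_i(g_0)\ge\tau_i-\Delta_i+2\varepsilon$. By Cauchy--Schwarz, $\E\Delta_i\le\sqrt{I^K/m}$. By McDiarmid's inequality, $\Pr[\Delta_i>\E\Delta_i+\varepsilon/2]\le e^{-m\varepsilon^2/8}$. So for a suitable $m=O(\varepsilon^{-2}(I^K+\log(1/\gamma)))$, all $\Delta_i$ are at most $\varepsilon$ with probability at least $1-\zeta$, and Lemma~\ref{lem:deliver} applies. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Since $\rho<(1+2\theta)/(1+\theta)$, there is a rational $\varepsilon\in(0,\frac12]$ with
\begin{equation}\label{eq:eps}
(1+\theta)\rho-2\theta+9\varepsilon<1 .
\end{equation}
Let $\gamma=\varepsilon^2/I$. Suppose a mechanism with at most $m$ validation points per class is $\gamma$-IC and $(\rho,\gamma)$-accurate. Choose a positive integer $n\ge m/\varepsilon^2$ such that $\varepsilon n$ is an integer.

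\textbf{The instance.} Partition a fixed set of $(2-\varepsilon)n$ points uniformly at random into $X_1$, $X_2$ and $X_*$, of sizes $(1-\varepsilon)n$, $(1-\varepsilon)n$ and $\varepsilon n$. For $i=1,2$, let $P_i$ be uniform on $X_i\cup X_*$. Each remaining class is a point mass at its own fixed point outside this set. For $i=1,2$, let $h_i$ predict $i$ on $X_*$, the correct class on the rest of the support, and a fixed class elsewhere. Both models have error $\varepsilon/I$.

Agent 1 has label distribution $(1+\theta,1-\theta,1,\dots,1)/I$ and holds $h_2$. Agent 2 has label distribution $(1-\theta,1+\theta,1,\dots,1)/I$ and holds $h_1$. Both have non-iid degree $\theta/I\le\delta$. The two assumed properties hold for each partition, and hence on average. All expectations below include the partition.

\textbf{Agent 1 withholds.} The pool is $\{h_1\}$. Let $\mu_i=1-\E\,\rec_i(g)$ and $\mu=\sum_i\mu_i$. Accuracy gives $\mu\le\rho\varepsilon+\varepsilon^2\le2\varepsilon$.

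Condition on $h_1$, the validation set and the mechanism's randomness. This fixes $g$ and the set $Y=X_1\cup X_*$. The set $X_*$ is then uniform among the subsets of $Y$ of size $\varepsilon n$ that contain the class-2 validation points lying in $Y$. So each $x\in Y$ belongs to $X_*$ with conditional probability at least $(\varepsilon n-m)/n\ge\varepsilon-\varepsilon^2$. Now
\[
1-\rec_2(g)\ge\frac1n\sum_{x\in X_*}\Pr[g(x)=1],\qquad\rec_1(g)=\frac1n\sum_{x\in Y}\Pr[g(x)=1].
\]
Taking expectations gives $\mu_2\ge(\varepsilon-\varepsilon^2)(1-\mu_1)\ge\varepsilon-3\varepsilon^2$. Since $\mu_1\le\mu-\mu_2$, the expected error of agent 1, multiplied by $I$, is
\[
\mu+\theta(\mu_1-\mu_2)\le(1+\theta)\mu-2\theta\mu_2\le\big((1+\theta)\rho-2\theta\big)\varepsilon+8\varepsilon^2 .
\]
By symmetry, the same bound holds for agent 2 when it withholds.

\textbf{Both agents submit.} Classes 1 and 2 each put mass $1/n$ on every point of $X_*$, so every classifier has $\rec_1+\rec_2\le2-\varepsilon$. The two label distributions average to the uniform one. Hence some agent's expected error, multiplied by $I$, is at least $\varepsilon$. For this agent, $\gamma$-IC requires
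\[
\varepsilon\le\big((1+\theta)\rho-2\theta\big)\varepsilon+8\varepsilon^2+I\gamma,
\]
which contradicts \eqref{eq:eps}. \qed

\subsection{Proof of Theorem \ref{thm:game}}

Fix a correlated equilibrium with random pool $H$, an agent $k$ and a run $e\in\mathcal E_k$. Consider the deviation in which $k$ adds $e$ to whichever set of runs it is recommended. The pool becomes $H\cup\{h_e\}$, and $H_{-k}$ is unchanged. These pools are independent of the validation set, so the guarantees for fixed pools apply conditionally on them.

By harmlessness, the deviation does not lower the agent's expected accuracy. It raises the cost by at most $\mathrm{Cost}_k(e)$. Since it is not profitable,
\[
Q\,\big(\E\,\bar\tau(H\cup\{h_e\})-\E\,\bar\tau(H)\big)\le\mathrm{Cost}_k(e).
\]
By (P2), $\E\,\bar\tau(H\cup\{h_e\})\ge1-\rho(\delta)\,\E\,\err(h_e)-\gamma/2$. By Lemma~\ref{lem:deliver}, $\E\,\err(g)\le1-\E\,\bar\tau(H)+\gamma/2$. Combining the three inequalities gives the error bound.

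Payments lie in $[0,Q]$ by (P1), applied with uniform $p$. If $\delta\ge1/I$, then $\tau_i(H)$ is a maximum over the submitted models. So for each class at most one agent has $\tau_i(H_{-k})<\tau_i(H)$, and the payments sum to at most $Q\,\bar\tau(H)\le Q$. \qed

\end{document}
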